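# Sharp Top-k, Rand-k and QSGD Thresholds for Scalable Compressed Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sparsification and quantization the Scalable Compressed Gossip algorithm of Toghani and Uribe can bear before its convergence time stops being linear in the network size $n$. We fix the operator and the dimension $d$, use Metropolis–Hastings weights, and allow the best constant stepsize and momentum. Time is measured by the asymptotic rate, in the worst case over networks, initial values and tie-breaking. With top-$k$, it is $O(n)$ if $k>d/3$ and $\Theta(n^2)$ if $k<d/3$. With rand-$k$, the transition is at $k=d/2$, where independent masks give $\Theta(n^{4/3})$. With QSGD, it is at $\sqrt d$ quantization levels. The original guarantee required a relative compression error of $O(n^{-2})$. Our analysis rests on the lag of the operator, which measures how far the compressed copy trails a slowly moving vector.

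## I. Introduction

We study average consensus among $n$ agents on a fixed connected network. Agent $i$ holds $x_i(0)\in\mathbb R^d$, talks only to its neighbors, and must learn

$$\bar x=\frac1n\sum_{i=1}^n x_i(0).$$

This task is a basic step in decentralized optimization and inference. Its cost depends on the number of rounds and on the length of the messages. Plain gossip [2] needs order $n^2$ rounds on a path, and Olshevsky [3] reduced the worst case to order $n$ using momentum. Compressed Gossip (CG) [4] shortens the messages while keeping exact convergence; see [6] for a sharper analysis.

Toghani and Uribe [1] combined the two ideas in Scalable Compressed Gossip (SCG). They proved linear time when the relative compression error is $\omega=O(n^{-2})$. Every fixed lossy operator violates this condition on large networks, so their theorem leaves the scaling open for all three operators they propose. Their experiments point both ways: one quantizer scales well, while a coarser one diverges as the network grows.

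The closest later work changes the algorithm. Ascent-gossip [5] handles every $\omega<1$ by sending logarithmically many compressed messages per update, and it cites the restriction on $\omega$ as a limitation of SCG. Tight and accelerated analyses of error feedback [7], [8] address optimization with a central server.

Here we analyze SCG itself. Nesterov's extrapolation is known to supply a hidden damping term [9]. We show that this term offsets up to one round of delay in the compressed copies. Our contributions are the following.

- We define the lag of an operator through a dissipation inequality, in the spirit of [10]. If the lag is below one, SCG with a small constant stepsize runs in linear time on every connected network.
- We prove that top-$k$ has lag below one when $k>d/3$. When $k<d/3$, we construct bounded-degree networks on which every constant tuning, in the worst case, diverges or needs order $n^2$ rounds.
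- We find the thresholds for rand-$k$ and QSGD. Below them, momentum gains at most a constant factor on every network.

Section II gives the model and the results, and Section III the proofs. Section IV compares the thresholds with the experiments of [1]. Section V concludes.

**⋄ Notation:** Norms and inner products are Euclidean for vectors and Frobenius for matrices. Row $i$ of an $n\times d$ matrix belongs to agent $i$, and every row of $\bar X$ equals $\bar x$. For $w\in\mathbb R^d$, we write $\bar w$ for the mean of its entries, $w^\parallel=\bar w\mathbf 1$ and $w^\perp=w-w^\parallel$. Constants $c,C>0$ may change between lines. They may depend on the operator, but not on the network.

## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** Let $G$ be connected and undirected, with $n\ge2$ nodes and closed neighborhoods $\mathcal N_i'$. Its Metropolis–Hastings matrix $W$ has weight $1/\max\{|\mathcal N_i'|,|\mathcal N_j'|\}$ on edge $ij$ and unit row sums. Let $\delta$ and $\beta$ be the smallest and largest nonzero eigenvalues of $L=I-W$. Then

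$$\delta\ge 1/(6n^2),\qquad 1/2\le\beta\le2.\tag{1}$$

The first bound is standard (cf. [3], [12]). A unit vector orthogonal to $\mathbf 1$ has two entries differing by at least $n^{-1/2}$. The reciprocal weights on a shortest path between them sum to at most $6n$, and Cauchy–Schwarz finishes the argument. Also, $\beta\ge L_{ii}\ge1/2$ at a node of maximum degree. On a path, $\delta=\Theta(n^{-2})$.

**⋄ Compression Operator:** The operator $Q$ uses fresh randomness in each round and satisfies

$$\mathbb E\|Q(x)-x\|^2\le\omega^2\|x\|^2\quad\text{for all }x\in\mathbb R^d,\qquad\omega<1.\tag{2}$$

We say that $Q$ has *gain* $p$ if $\mathbb EQ(x)=px$ for all $x$. By (2), $p>0$.

**Example 1.** The operators considered in [1] are these.

- $\mathrm{top}_k$ keeps $k$ entries of largest magnitude and zeroes the others. It has $\omega^2=1-k/d$.
- $\mathrm{rand}_k$ keeps $k$ uniformly chosen entries. It has $\omega^2=1-k/d$ and gain $k/d$.
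- $\mathrm{qsgd}_k$ rounds each entry, without bias, to an adjacent multiple of $\|x\|/J$, where $J=2^{k-1}-1$ [11]. It then divides by $\tau=1+\min\{d/J^2,\sqrt d/J\}$. It has $\omega^2=1-1/\tau$ and gain $1/\tau$.

**⋄ Algorithm:** Given $\gamma\in(0,1]$ and $\sigma\in[0,1)$, start from $\hat X(0)=0$ and $Y(0)=X(0)$, and iterate

$$\begin{aligned}
\mathsf Q_t&=Q\big(X(t)-\hat X(t)\big),\qquad \hat X(t+1)=\hat X(t)+\mathsf Q_t,\\
Y(t+1)&=X(t)-\gamma L\big(\hat X(t+1)+\kappa\,\mathsf Q_t\big),\\
X(t+1)&=(1+\sigma)Y(t+1)-\sigma Y(t).
\end{aligned}\tag{3}$$

Here $Q$ acts on each row. SCG is the case $\kappa=0$, which we assume everywhere except in Theorem 1.

Let $\Psi(t)=\|X(t)-\bar X\|$. We define the rate and the optimally tuned convergence time by

$$\rho=\sup_{X(0)}\ \limsup_{t\to\infty}\big(\mathbb E\Psi(t)^2\big)^{1/(2t)},\qquad T(Q,G)=\inf_{\gamma,\sigma:\ \rho<1}\frac1{1-\rho}.$$

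For $\mathrm{top}_k$, the supremum also ranges over the ways in which agents break ties. Let $T_n(Q)$ be the maximum of $T(Q,G)$ over connected networks of size $n$.

**⋄ Lag:** Consider one agent whose vector moves by increments $v_1,v_2,\dots$, and set $v_0=0$. Its compressor input $u_t$, message $q_t$ and residual $e_t$ obey

$$q_t=Q(u_t),\qquad e_t=u_t-q_t,\qquad u_{t+1}=e_t+v_{t+1}.$$

We allow any square-integrable $u_0$ and $v_t$, provided $v_t$ is determined before the compression in round $t$. For a horizon $N$, put

$$S^2=\mathbb E\|u_0\|^2+\sum_{t=1}^N\mathbb E\|v_t\|^2,\qquad R^2=\mathbb E\|u_0\|^2+\sum_{t=1}^N\mathbb E\|v_t-v_{t-1}\|^2.$$

A quantity is *negligible* if, for every $\eta>0$, its absolute value is at most $\eta S^2+K_\eta R^2$, with $K_\eta$ independent of the inputs and of $N$.

**Definition 1.** The operator $Q$ has *lag at most* $\ell$ if

$$\sum_{t=1}^N\mathbb E\langle e_t,v_t\rangle\le\ell\sum_{t=1}^N\mathbb E\|v_t\|^2+\text{a negligible quantity}.$$

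A copy that trails a uniformly moving vector by $\ell$ rounds has $e_t=\ell v_t$, which explains the name.

**⋄ Comparison:** Table I places our bounds beside the earlier ones.

*Table I. Worst-case convergence times.*

| Algorithm | Operator | Condition | Time |
|---|---|---|---|
| SCG [1] | any | $\omega=O(n^{-2})$ | $O(n)$ |
| Ascent-gossip [5] | any | fixed $\omega<1$ | $O(n\log n)$ |
| SCG, this work | $\mathrm{top}_k$ | $k>d/3$ / $k<d/3$ | $O(n)$ / $\Theta(n^2)$ |
| SCG, this work | $\mathrm{rand}_k$ | $k>d/2$ / $k<d/2$ | $O(n)$ / $\Theta(n^2)$ |
| SCG, this work | $\mathrm{qsgd}_k$ | $J^2>d$ / $J^2<d$ | $O(n)$ / $\Theta(n^2)$ |

**⋄ Main Results:** We give a sufficient condition, then the obstructions, and then the thresholds.

**Theorem 1 (Small lag).** *Let $\kappa\ge0$, and let $Q$ satisfy (2) and have lag at most $\ell<1+\kappa$. There are $\gamma_0,c,C>0$, depending only on $Q$ and $\kappa$, such that on every connected network*

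$$\mathbb E\Psi(t)^2\le Ce^{-c(1-\sigma)t}\|X(0)\|^2\qquad\text{whenever }\gamma\le\gamma_0\text{ and }1-\sigma\le\sqrt{\gamma\delta}.$$

By (1), the theorem covers the momentum $\sigma=(5n-\sqrt\gamma)/(5n+\sqrt\gamma)$ prescribed in [1].

**Theorem 2 (Obstructions).**

*(a) If $Q$ satisfies (2) and has gain $p<1/2$, then $T(Q,G)=\Theta(1/\delta)$ on every connected network.*

*(b) Fix $1\le k<d/3$. There are $c>0$ and, for all large $n$, connected networks $G_n$ of size $n$ and bounded degree with $T(\mathrm{top}_k,G_n)=\Theta(n^2)$. Whenever $1-\sigma\le c\gamma$, SCG diverges exponentially on $G_n$ for some initial values and some tie-breaking. For each $\sigma$ and all but countably many such $\gamma$, the initial values can be chosen so that tie-breaking plays no role.*

**Theorem 3 (Thresholds).** *Fix $d$ and $k$.*

*(a) $T_n(\mathrm{top}_k)$ is $O(n)$ if $k>d/3$, and $\Theta(n^2)$ if $k<d/3$.*

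*(b) $T_n(\mathrm{rand}_k)$ is $O(n)$ if $k>d/2$, and $\Theta(n^2)$ if $k<d/2$. If $k=d/2$ and agents draw their masks independently, it is $\Theta(n^{4/3})$.*

*(c) $T_n(\mathrm{qsgd}_k)$ is $O(n)$ if $J^2>d$, and $\Theta(n^2)$ if $J^2<d$.*

*The upper bounds use tunings that depend on the network only through $n$. Their constants depend on the operator only through $k/d$ or $\tau$.*

Thus $\omega$ does not determine scalability. For $d/3<k<d/2$, the two sparsifiers have the same $\omega$ and send equally many entries, yet their times differ by a factor of order at least $n$.

The obstruction can also be removed. By Lemma 1(a) below, Theorem 1 applies to every operator when $\kappa=\omega/(1-\omega)$. This gives time $O(\delta^{-1/2})$ with one message per update. For fixed $\omega$, it removes the logarithm in [5], although we do not track the dependence on $\omega$.

## III. Convergence Analysis

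Throughout, $\epsilon=1-\sigma$ and $A=\gamma L$. By (2), Minkowski's inequality and Cauchy–Schwarz,

$$\sum_{t=0}^N\mathbb E\|u_t\|^2\le\frac{S^2}{(1-\omega)^2},\qquad\sum_{t=0}^N\mathbb E\|e_t\|^2\le\frac{\omega^2S^2}{(1-\omega)^2},\qquad\mathbb E\|v_N\|^2\le2RS.\tag{4}$$

By Young's inequality, $RS$ and $R^{1/2}S^{3/2}$ are negligible. We begin with three lemmas.

**Lemma 1.** *Let $Q$ satisfy (2).*

*(a) The difference $\sum_{t=1}^N\mathbb E\langle q_t,v_t\rangle-\sum_{t=1}^N\mathbb E\|v_t\|^2$ is negligible, and $Q$ has lag at most $\omega/(1-\omega)$.*

*(b) If $Q$ has gain $p$, it has lag at most $(1-p)/p$.*

*(c) If $d/3<k\le d$, then $\mathrm{top}_k$ has lag at most $1-\theta$, where $\theta=(3k-d)/(18d)$. This holds for any tie-breaking, with $K_\eta$ independent of $d$ and $k$.*

*Proof.* (a) Since $q_t=v_t+e_{t-1}-e_t$, the difference equals

$$\sum_{t=1}^N\mathbb E\langle e_{t-1},v_t-v_{t-1}\rangle-\mathbb E\langle e_N,v_N\rangle.$$

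Both claims now follow from (4) and Cauchy–Schwarz.

(b) We have $\mathbb E\langle e_t,v_t\rangle=\frac{1-p}p\mathbb E\langle q_t,v_t\rangle$. Apply (a).

(c) Three rounds contain more than $d$ transmissions. We charge the coordinates that are skipped in these rounds to those that are sent repeatedly.

Fix a coordinate and suppress its index. Let $\chi_t=1$ if it is sent in round $t$, and $\chi_t=0$ otherwise. For $t\ge3$, call $\chi_{t-2}\chi_{t-1}\chi_t$, read as a binary word, its *pattern*. Let $I_t$ be the indicator of the pattern $000$, and define

$$b_t=\min\Big\{\frac{e_t^2}4,\frac{e_{t-1}^2}2\Big\},$$

$$c_t=\chi_{t-2}\chi_{t-1}\frac{u_{t-1}^2}2+\chi_{t-1}\chi_t\frac{u_t^2}2+\chi_{t-2}(1-\chi_{t-1})\chi_t\frac{u_t^2}4 .$$

*Comparing coordinates.* Let $b^*$ be the largest $b_t$ over all coordinates, and let $I$ count the coordinates with pattern $000$. A sent entry is at least as large in magnitude as every residual of that round. Hence each term of $c_t$ whose indicator is one is at least $b^*$.

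A coordinate has $(\chi_{t-2}+\chi_{t-1}+\chi_t-1)_+$ such terms. In total there are $M=I+3k-d\le2d$ of them. Since $6\theta<1$,

$$\sum_{\text{coordinates}}\big[(I_t+6\theta)b_t-(1-6\theta)c_t\big]\le b^*\big[6\theta(d+M)-(3k-d)\big]\le0.\tag{5}$$

*One coordinate.* Put

$$\Gamma_t=e_tv_t-(1-\theta)v_t^2-(I_t+6\theta)b_t+(1-6\theta)c_t,$$

$$\Delta_t=(|v_t|+|v_{t-1}|+|v_{t-2}|)(|v_t-v_{t-1}|+|v_{t-1}-v_{t-2}|).$$

Let $\phi_t$ equal $0,\ 1-\theta,\ 1-2\theta,\ 3/2$ when $(\chi_{t-1},\chi_t)$ equals $(0,0),(0,1),(1,0),(1,1)$, respectively. We claim that

$$\Gamma_t\le(\phi_{t-1}-\phi_t)v_t^2+C\Delta_t+Cv_t^2\,\mathbf 1\{e_{t-3}v_t<0<e_tv_t\}.\tag{6}$$

For patterns other than $000$, the quantity $\Gamma_t$ is a piecewise quadratic function of $(v_{t-1},v_t)$. Replacing $v_{t-1}$ by $v_t$ changes it by $O(\Delta_t)$. After this replacement, (6) follows from the table.

| Pattern | 001 | 010 | 100 | 101 | 011 | 110 | 111 |
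|---|---|---|---|---|---|---|---|
| $\Gamma_t/v_t^2$ | $\theta-1$ | $\theta$ | $1-2\theta$ | $-5\theta$ | $-\frac12-2\theta$ | $\frac12-2\theta$ | $-5\theta$ |
| $\phi_{t-1}-\phi_t$ | $\theta-1$ | $\theta$ | $1-2\theta$ | $-\theta$ | $-\frac12-\theta$ | $\frac12+2\theta$ | $0$ |

For the pattern $000$, the case $v_t=0$ is immediate. Otherwise, with $x=e_{t-1}/v_t$,

$$\Gamma_t/v_t^2=x+\theta-(1+6\theta)\min\{(x+1)^2/4,\ x^2/2\}.$$

This is negative if $x\le-1$ or $x\ge2$. For $-1<x<2$, it is at most $C(2-x)$, and $e_tv_t>0$. Moreover, $e_{t-3}v_t=(x-2)v_t^2+O(\Delta_t)$. So either $(2-x)v_t^2=O(\Delta_t)$ or the indicator in (6) equals one. This proves (6).

*Sign changes.* Suppose that the indicator equals one and $v_t>0$. Let $s$ start the maximal run of negative residuals containing $t-3$. Then $v_s\le0$, so

$$v_t^2\le\sum_{s<r\le t}\big|(v_r)_+^2-(v_{r-1})_+^2\big|.$$

The time $t$ lies within three rounds after the end of that run. These intervals therefore have bounded overlap. The case $v_t<0$ is symmetric.

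Now sum (6) over times and coordinates, using summation by parts for the $\phi$ terms. By Cauchy–Schwarz, each of the three terms on the right has expected total at most $CRS$. The rounds $t\le2$ also contribute $O(RS)$, by (4) with $\omega^2\le2/3$. Adding (5) proves (c). ∎

**Lemma 2.** *Suppose $Q$ maps a nonzero subspace into itself and has gain $p$ there, where $p\le1/2$ or $p=1$. If SCG has $\rho<1$, then:*

*(a) $1-\rho\le12\gamma\delta/(p\epsilon)$;*

*(b) $1-\rho\le\epsilon$ if $p\le1/2$;*

*(c) $\epsilon\ge(1-2p)\gamma/8$ if $p<1/2$.*

*Proof.* With $X(-1)=X(0)$, eliminating $Y$ from (3) gives

$$X(t+1)=(1+\sigma)X(t)-\sigma X(t-1)-A\big[(1+\sigma)\hat X(t+1)-\sigma\hat X(t)\big].\tag{7}$$

Take $X(0)=fx^\top$, where $Af=\mu f$ with $\mu>0$, and $x\ne0$ lies in the subspace. Then $\mathbb EX(t)=\xi_tX(0)$. With $b=1-p$,

$$\sum_{t\ge0}\xi_tz^{-t}=\frac{z(z-\sigma)(z-b)}{\Pi(z)},\qquad\Pi(z)=(z-1)(z-\sigma)(z-b)+\mu pz\big((1+\sigma)z-\sigma\big).$$

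We have $\Pi(\sigma)=\mu p\sigma^3$, and $\Pi(b)>0$ when $b\ge1/2$. So no nonzero root cancels. By Jensen's inequality, every root has modulus at most $\rho$.

If $b\ge1/2$ and $\sigma>0$, one root lies in $(0,b)$. The three roots have product $\sigma b$, so $\rho^2\ge\sigma$. This gives (b), which is trivial for $\sigma=0$. If $b=0$, the roots of $\Pi(z)/z$ have product $\sigma(1-\mu)$. In all cases, $1-\rho\le\epsilon+\mu$.

For (a), take $\mu=\gamma\delta$ and $s=4\mu/\epsilon$. If $s\le\min\{\epsilon,p\}/2$, then $\Pi(1-s)\le0<\Pi(1)$, so $1-\rho\le s$. If $s>\epsilon/2$, then $1-\rho\le\epsilon+\mu\le3s$. If $s>p/2$, then $1-\rho\le2s/p$ trivially.

For (c), take $\mu=\gamma\beta\ge\gamma/2$. The roots $z_i$ lie in the open unit disk, so

$$0<\prod_{i<j}(1-z_iz_j)=p\big[\epsilon(1-\sigma b)-\mu\sigma\big(b(1+\sigma)-1\big)\big].$$

Put $\epsilon_0=(1-2p)/2$. If $\epsilon\le\epsilon_0$, then $\sigma\ge1/2$ and $b(1+\sigma)-1\ge\epsilon_0$, so $\epsilon\ge\epsilon_0\gamma/4$. The same bound is trivial if $\epsilon>\epsilon_0$. ∎

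The next lemma describes $\mathrm{top}_k$ when all coordinates move at nearly the same speed. Its bookkeeping resembles that of age-of-information scheduling [13]. For $k<d/3$, set

$$r=\lfloor d/k\rfloor,\qquad\ell_*=r-\frac{r(r+1)k}{2d}\ge\frac{d/k-1}2>1.$$

**Lemma 3.** *Fix $B,\eta>0$. Let $\|w^\perp\|\le\eta$ and $8r\sqrt d\,\eta\le\|w^\parallel\|\le B$. Suppose that $\|u_t\|\le B$ and $\|v_t-w\|\le\xi$ during $N$ consecutive rounds of $\mathrm{top}_k$. As $N\to\infty$ and $\xi\to0$, the time average $\tilde e$ of the residuals satisfies, uniformly,*

$$\langle\tilde e,w^\parallel\rangle\ge\ell_*\|w^\parallel\|^2-r\eta\|w^\parallel\|-o(1),\qquad\langle\tilde e,w^\perp\rangle\le\ell_*\|w^\perp\|^2+o(1).$$

*Proof.* By symmetry, assume $\bar w>0$. For small $\xi$, every entry of $v_t$ is within $\bar w/(4r)$ of $\bar w$. Since $\|u_t\|\le B$, every coordinate is sent within $O(1)$ rounds.

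From then on, $u_{t,j}$ is the sum of the last $a$ increments, where the *age* $a$ is the time since $j$ was last sent. An entry of age $a\le r$ is smaller than every older entry.

At most $(r-1)k\le d-k$ coordinates have age below $r$, so none of them is sent. The sets sent in $r$ consecutive rounds are therefore disjoint. This leaves $d-rk<k$ coordinates of age above $r$, and all of these are sent. Thus, after $O(1)$ rounds, each gap $g$ between transmissions of a coordinate is $r$ or $r+1$.

Such a gap adds $w_jg(g-1)/2+O(\xi)$ to the sum of residuals, and $g(g-1)/2=rg-r(r+1)/2$ for both values of $g$. Let $\varphi_j$ be the fraction of rounds in which $j$ is sent. Then

$$\tilde e_j=a_jw_j+o(1),\qquad a_j=r-\tfrac12r(r+1)\varphi_j .$$

The $a_j$ have mean $\ell_*$ and lie in $[0,r]$ for large $N$. This gives the first inequality.

For the second, put $f_j=w_j(w_j-\bar w)$, which increases with $w_j$ in our range. Then

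$$\sum_ja_jf_j=\ell_*\|w^\perp\|^2+\frac1d\sum_{i<j}(a_i-a_j)(f_i-f_j).$$

Pairs with $|w_i-w_j|\le2\xi$ contribute $O(\xi)$. Suppose instead that $w_i>w_j+2\xi$, and that $j$ is sent at consecutive times $s<t$ after the initial rounds. If $i$ were not sent in $(s,t]$, we would have $u_{t,i}>u_{t,j}$, a contradiction. Hence $\varphi_i\ge\varphi_j-o(1)$, and this pair contributes at most $o(1)$. ∎

We now turn to the theorems.

*Proof of Theorem 1.* Assume $\gamma\le1/2$. Put

$$Z_t=Y(t)-\bar X,\quad P_t=Y(t)-Y(t-1),\quad U_t=X(t)-\hat X(t),\quad E_t=U_t-\mathsf Q_t,$$

with $P_0=0$. Then $Z_{t+1}=Z_t+P_{t+1}$, and (3) becomes

$$D_t:=P_{t+1}-P_t=-\epsilon P_t-A(Z_t+F_t),\qquad F_t=\sigma P_t-E_t+\kappa\mathsf Q_t.\tag{8}$$

For $t\ge1$, the agents' increments are the rows of $V_t=X(t)-X(t-1)=P_t+\sigma D_{t-1}$.

The columns of $Z_t$ and $P_t$ sum to zero. On such matrices define $\langle P,P'\rangle_*=\langle P,A^+P'\rangle$ and $\|Z\|_A^2=\langle Z,AZ\rangle$, where $A^+$ is the pseudoinverse. Since $\epsilon^2\le\gamma\delta$,

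$$\|P\|^2\le2\gamma\|P\|_*^2,\qquad\epsilon\|Z\|\le\|Z\|_A,\qquad\epsilon\|Z\|_*\le\|Z\|.$$

Let $\mathcal H_t=\mathbb E(\|Z_t\|^2+\|P_t\|_*^2)$ and $\Phi_t=\mathcal H_t+\mathbb E\|U_t\|^2$. We argue from an arbitrary starting time, relabeled $0$, so $P_0$ need not vanish. Set $V_0=0$, fix $N$, and put

$$\Sigma=\sum_{t=0}^N\mathbb E\|P_t\|^2,\qquad\mathcal B=\Phi_0+\mathcal H_N+\Sigma.$$

Unmarked sums run over $0\le t<N$. By (4), $\sum\mathbb E(\|U_t\|^2+\|F_t\|^2)\le C\mathcal B$.

*Step 1: the increments vary slowly.* Take the inner product of (8) with $Z_t$ and use

$$\langle D_t,Z_t\rangle=\langle P_{t+1},Z_{t+1}\rangle-\langle P_t,Z_t\rangle-\|P_{t+1}\|^2.$$

This gives

$$\sum\mathbb E\|Z_t\|_A^2\le\mathcal B+\sum\mathbb E\big[(\|P_t\|+\|F_t\|)\|Z_t\|_A\big].$$

Hence $\sum\mathbb E\|Z_t\|_A^2\le C\mathcal B$, and (8) yields $\sum\mathbb E\|D_t\|^2\le C\gamma\mathcal B$. Summed over the agents, the quantities in Definition 1 therefore satisfy $S^2\le C\mathcal B$ and $R^2\le C(\Phi_0+\gamma\mathcal B)$.

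*Step 2: damping exceeds lag.* In $\sum\mathbb E\langle F_t,P_t+P_{t+1}\rangle$, replace $\sigma P_t$ by $V_t$ and $P_t+P_{t+1}$ by $2V_t$. By Step 1, the error is $O(\sqrt{\Phi_0\mathcal B}+\sqrt\gamma\,\mathcal B)$. The same bound holds for $\Sigma-\sum\mathbb E\|V_t\|^2$.

Apply Definition 1 and Lemma 1(a) to each agent. For every $\eta>0$ there is $K$ such that, for all sufficiently small $\gamma$,

$$\sum\mathbb E\langle F_t,P_t+P_{t+1}\rangle\ge2(1+\kappa-\ell)\Sigma-\eta\mathcal B-K\Phi_0.\tag{9}$$

*Step 3: energy.* The expectation of $\mathcal L_t=\|P_t\|_*^2+\langle Z_t,Z_t-P_t\rangle$ lies between $\mathcal H_t/2$ and $2\mathcal H_t$. By (8),

$$\mathcal L_{t+1}-\mathcal L_t=-\epsilon(1+\sigma)\|P_t\|_*^2+\epsilon\langle P_t,Z_t+F_t\rangle-\langle F_t,P_t+P_{t+1}\rangle.$$

The middle terms have expected sum $O(\epsilon\mathcal B)$, because $2\langle P_t,Z_t\rangle=\|Z_t\|^2-\|Z_t-P_t\|^2+\|P_t\|^2$. Thus

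$$\tfrac12\mathcal H_N+\epsilon\sum\mathbb E\|P_t\|_*^2+\sum\mathbb E\langle F_t,P_t+P_{t+1}\rangle\le2\Phi_0+C\epsilon\mathcal B.\tag{10}$$

Insert (9), and take $\eta$ and then $\gamma_0$ small. Since $\epsilon\le\sqrt{2\gamma}$, we obtain

$$\mathcal H_N+\Sigma+\epsilon\sum\mathbb E\|P_t\|_*^2\le C\Phi_0.$$

*Step 4: decay.* Repeat the first computation of Step 1 in $\langle\cdot,\cdot\rangle_*$ to get

$$\sum\mathbb E\|Z_t\|^2\le\frac{\mathcal H_0+\mathcal H_N}\epsilon+\sum\mathbb E\|P_{t+1}\|_*^2+\sum\mathbb E\big[(\|P_t\|_*+\|F_t\|)\|Z_t\|\big].\tag{11}$$

With Step 3 and (4), this gives $\sum\Phi_t\le C\Phi_0/\epsilon$.

Step 3 and (4), restarted at time $t$, also give $\Phi_N\le C\Phi_t$ for every $t<N$. Averaging over $t$ yields $\Phi_N\le C\Phi_0/(\epsilon N)$. So $\Phi$ halves every $O(1/\epsilon)$ rounds. Finally, $\mathbb E\Psi(t)^2\le2\Phi_t$, and $\Phi_0\le2\|X(0)\|^2$ at the true initial time. ∎

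*Proof of Theorem 2.* We keep the notation of (8), with $\kappa=0$.

*Upper bounds.* For completeness, we show that CG, the case $\sigma=0$, gives $T(Q,G)=O(1/\delta)$ for every $Q$ satisfying (2); compare [6]. Here $V_{t+1}=P_{t+1}=-A(Z_t-E_t)$, so

$$\|Z_{t+1}\|^2-\|Z_t\|^2=-2\|P_{t+1}\|_*^2+2\langle E_t,P_{t+1}\rangle+\|P_{t+1}\|^2.$$

For a small constant $\gamma$, summing and using (4) gives $\sum\mathbb E\|P_{t+1}\|_*^2\le C\Phi_0$. Also, $\gamma\delta\|Z_t\|^2\le2\|P_{t+1}\|_*^2+2\|E_t\|^2$. Hence $\sum_{t\ge s}\Phi_t\le(C/\delta)\Phi_s$ for all $s$. These tail sums contract by a factor $1-\delta/C$ per round, which proves the bound.

*Part (a).* Lemma 2(a) and (c) give $1-\rho\le C\delta$ for every tuning with $\rho<1$.

*Part (b): the network.* Take a clique on $m^2$ nodes, and call $m$ of them hubs. Add a complete bipartite graph $K_{d,d}$ and join each of its nodes to every hub. Attach a path containing all remaining nodes to a non-hub node of the clique. The integer $m\ge2$ will depend only on $d$ and $k$. A full period of a sine on the path, used as a test vector, shows that $\delta=O(n^{-2})$.

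The operator $\mathrm{top}_k$ is exact on the first coordinate axis. If $\epsilon>c\gamma$, Lemma 2(a) with $p=1$ therefore gives $1-\rho\le Cn^{-2}$. It remains to prove divergence when $\epsilon\le c\gamma$.

Give the left nodes of $K_{d,d}$ the $d$ cyclic shifts of a vector $x(0)$, and give the right nodes their negatives. Give all other nodes zero. The operator commutes with shifts and negation if ties are broken accordingly, and the messages arriving at each hub cancel. So this symmetry persists.

The first left node then obeys (8) in $\mathbb R^d$, with $A=\gamma\Lambda$ and

$$\Lambda=(\alpha_0+\alpha_1)I+\frac{\alpha_1}d\mathbf 1\mathbf 1^\top,\qquad\alpha_0=\frac m{m^2+2d}\le\alpha_1=\frac d{d+m+1}.$$

Thus $A$ equals $h^2=\gamma(\alpha_0+2\alpha_1)\le3d/m$ on the span of $\mathbf 1$. On the orthogonal complement it equals $\nu^2h^2$, with $1/2\le\nu^2\le2/3$. Taking $m$ large makes $h$ small for all $\gamma\le1$.

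Writing this node's variables in lower case, we have

$$p_{t+1}=p_t-Az_t+g_t,\qquad z_{t+1}=z_t+p_{t+1},\qquad g_t=A(e_t-\sigma p_t)-\epsilon p_t.$$

For $\bullet\in\{\parallel,\perp\}$, the energy $\mathcal E_t^\bullet=\|p_t^\bullet\|^2+\langle Az_t^\bullet,z_t^\bullet-p_t^\bullet\rangle$ satisfies

$$\mathcal E_{t+1}^\bullet-\mathcal E_t^\bullet=\langle g_t,p_t^\bullet+p_{t+1}^\bullet\rangle.\tag{12}$$

It is within a factor $1+O(h)$ of $\|p_t^\bullet\|^2+\langle Az_t^\bullet,z_t^\bullet\rangle$.

*An invariant cone.* Let $B=2/(1-\omega)$, let $\eta>0$ be small, and assume $\epsilon\le\eta h^2$. Call a state *good* if

$$\mathcal E^\parallel>0,\qquad\mathcal E^\perp\le\eta^2\mathcal E^\parallel,\qquad\|u\|^2\le B^2\mathcal E^\parallel.$$

We show that an epoch of $\lfloor\pi/h\rfloor$ rounds preserves goodness and multiplies $\mathcal E^\parallel$ by at least $1+ch$. By homogeneity, assume that $\mathcal E^\parallel=1$ at the start. Below, $O(\cdot)$ depends only on $d$ and $k$, and $o(1)$ refers to $h\to0$ with $\eta$ fixed.

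While $\|p_t\|\le2$, $h\|z_t\|\le2$ and $\|u_t\|\le B$, we have $g_t=O(h^2)$. The pair $(p_t,hz_t)$ then follows the oscillator $\dot w=-(A/h^2)y$, $\dot y=w$ with step $h$ and local error $O(h^2)$. By the discrete Gronwall inequality, it stays within $O(h)$ of a solution at time $ht$. In particular,

$$p_t=w(ht)+O(h),\qquad v_{t+1}=w(ht)+O(h).$$

After adjusting the initial data of this solution by $O(h)$, we may assume that

$$\|w^\parallel(s)\|=|\sin(s+\psi)|,\qquad w_j^\perp(s)=\zeta_j\sin(\nu s+\psi_j),\qquad\sum_j\zeta_j^2\le\eta^2.$$

Since $\|u_{t+1}\|\le\omega\|u_t\|+\|v_{t+1}\|$, the three assumed bounds hold throughout the epoch by induction. We also have

$$\int_0^\pi\|w^\parallel\|^2ds=\frac\pi2,\qquad\nu^2\int_0^\pi\|w^\perp\|^2ds\le\frac{\nu^2\pi+\nu}2\,\eta^2\le\frac32\eta^2.\tag{13}$$

By (12), the change of $\mathcal E^\bullet$ over the epoch is

$$\Delta\mathcal E^\bullet=2\sum_t\big\langle A\big(e_t-w(ht)\big)-\epsilon w(ht),\ w^\bullet(ht)\big\rangle+O(h^2).$$

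Split the epoch into blocks of $\Theta(h^{-1/2})$ rounds. On each block, $v_t$ is within $O(\sqrt h)$ of the initial value $w$ of $w(ht)$. Lemma 3 applies to the blocks with $\|w^\parallel\|\ge8r\sqrt d\,\eta$.

The other blocks fill a fraction $O(\eta)+o(1)$ of the epoch. On them $\|w\|=O(\eta)$, and (2) gives $\|\tilde e\|\le\|w\|/(1-\omega)+o(1)$. They therefore contribute $O(\eta^3)+o(1)$ to $\Delta\mathcal E^\bullet/h$. Using (13), we conclude that

$$\frac{\Delta\mathcal E^\parallel}{2h}\ge\frac\pi2(\ell_*-1)-O(\eta)-o(1),\qquad\frac{\Delta\mathcal E^\perp}{2h}\le\frac32(\ell_*-1)\eta^2+O(\eta^3)+o(1).$$

Now $\ell_*>1$ and $\pi>3$. Choose $\eta$ small and then $m$ large. We get $\Delta\mathcal E^\parallel\ge ch$ and $\Delta\mathcal E^\perp\le\eta^2\Delta\mathcal E^\parallel$, so the final state is good.

*Entering the cone.* SCG starts with $p_0=0$ and $u_0=z_0=x(0)$. Choose $x(0)$ in the open set where $\mathcal E^\perp<\eta^2\mathcal E^\parallel/2$, and normalize $\mathcal E^\parallel=1$.

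In the first epoch, the same induction works with $\|u_t\|\le B+2\omega^t/h$. Then $g_t=O(h^2+h\omega^t)$, which still sums to $O(h)$. So both energies change by $O(h)$, and $\|v_t\|\le3/2$ throughout. At the end, $\|u\|\le3B/4+o(1)$, so the state is good.

Hence $\mathcal E^\parallel$ grows exponentially. Since $z_t=(x(t)+\sigma z_{t-1})/(1+\sigma)$ is a convex combination of $x(0),\dots,x(t)$, it follows that $\limsup\|x(t)\|^{1/t}>1$. The condition $\epsilon\le\eta h^2$ has the required form $\epsilon\le c\gamma$.

*Ties.* Fix $\sigma$ and a sequence of selected sets. Then $u_t$ is linear in $x(0)$, with coefficients polynomial in $\gamma$. We check that $u_{t,i}\pm u_{t,j}$ is not identically zero when $i\ne j$.

If either coordinate has not yet been sent, this is visible at $\gamma=0$. Otherwise, suppose $i$ was last sent no later than $j$. By (7), the coefficient of the $i$th entry of $x(0)$ in $v_s$ is $-\gamma c_s\Lambda_{\cdot i}+O(\gamma^2)$, with $c_s>0$ once $i$ has been sent. Each entry of $u_t$ sums its increments since its last transmission, and $\Lambda_{ii}>\Lambda_{ji}>0$. So the first-order coefficient has strictly larger magnitude in $u_{t,i}$ than in $u_{t,j}$.

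There are countably many finite sequences of selected sets. For all but countably many $\gamma$, almost every $x(0)$ therefore produces no tie at a node of $K_{d,d}$. The other nodes only compress the zero vector. ∎

*Proof of Theorem 3.* The $O(n)$ bounds follow from Lemma 1, Theorem 1 and (1). For QSGD, note that the gain is above $1/2$ when $J^2>d$ and below $1/2$ when $J^2<d$. The $O(n^2)$ bounds follow from the CG estimate above. The $\Omega(n^2)$ bounds follow from Theorem 2, using a path in part (a).

It remains to treat $\mathrm{rand}_k$ with $k=d/2$. Here $\mathsf Q_t=(U_t+\Xi_t)/2$, where $\Xi_t$ is $U_t$ with random signs. Given the past, its rows are independent and have mean zero.

Redefine $Z_t=X(t)-\bar X$ and $P_t=X(t)-X(t-1)$, and define $\mathcal H_t$, $\Phi_t$, $\Sigma$ and $\mathcal B$ accordingly. By (7), the recursion (8) holds with

$$F_t=\tfrac{1+\sigma}2\,\Xi_t-\tfrac\epsilon2\,U_t.$$

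*Upper bound.* The derivations of (10) and (11) still apply if $\epsilon^2\le\gamma\delta$. Only the term $-\frac{1+\sigma}2A\Xi_t$ of $P_{t+1}$ is correlated with $\Xi_t$, so

$$\sum\mathbb E\langle F_t,P_t+P_{t+1}\rangle\ge-C(\gamma+\epsilon)\mathcal B.$$

Also, $\Sigma\le2\gamma(\mathcal H_N+\sum\mathbb E\|P_t\|_*^2)$. Take $\epsilon=C_1\gamma^2$ with $C_1$ large, and then $\gamma=c_1n^{-2/3}$ with $c_1$ small. This ensures $\epsilon\le\gamma$ and $\epsilon^2\le\gamma\delta$, and (10) gives

$$\mathcal H_N+\epsilon\sum\mathbb E\|P_t\|_*^2\le C\Phi_0.$$

By (11) and (4), $\sum_{t\ge s}\Phi_t\le C\Phi_s/\epsilon$ for all $s$. Hence $T_n=O(1/\epsilon)=O(n^{4/3})$.

*Lower bound.* On a path, $(L^2)_{ii}\ge1/9$. Independence of the rows gives $\mathbb E\|A\Xi_t\|^2\ge\gamma^2\mathbb E\|U_t\|^2/9$. For $\mathcal M_t=\mathbb E(\|P_t\|^2+\langle AZ_t,Z_t-P_t\rangle)$, the recursion (8) yields

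$$\mathcal M_{t+1}-\mathcal M_t\ge\frac{\gamma^2}{36}\mathbb E\|U_t\|^2+\epsilon\,\mathbb E\big\langle\tfrac12AU_t-P_t,\ P_t+P_{t+1}\big\rangle.$$

Suppose $\rho<1$, and start away from consensus. Then $\mathcal M_0>0$ and $\mathcal M_t\to0$, and all the series converge by (4). Since $P_t=U_t-E_{t-1}$ for $t\ge1$, we have $\sum_t\mathbb E\|P_t\|^2\le4\sum_t\mathbb E\|U_t\|^2$. Summing the display therefore forces $\epsilon\ge c\gamma^2$.

Lemma 2(a) and (b) now give

$$(1-\rho)^3\le\epsilon\,(24\gamma\delta/\epsilon)^2\le C\delta^2=O(n^{-4}).\qquad∎$$

## IV. Comparison with the Numerical Experiments

We ran no new simulations. The two settings tested in [1] fall on opposite sides of the threshold in Theorem 3(c).

Figure 1 of [1] uses $\mathrm{qsgd}_5$ with $d=150$. There $J^2=225>d$, and the lag is at most $2/3$. Theorem 1 gives linear scaling for a small constant stepsize, although $\omega^2=0.4$ is far outside the range covered in [1].

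Figure 2 of [1] uses $\mathrm{qsgd}_3$ with $d=100$, whose gain is $3/13$. By Lemma 2(c), convergence requires $1-\sigma\ge c\gamma$. With the momentum prescribed in [1], this forces $\gamma=O(n^{-2})$. Every fixed stepsize must therefore fail beyond some network size, in qualitative agreement with that figure.

The top-$k$ threshold admits a check by hand. Take one scalar mode with eigenvalue $\mu$, let $\sigma\to1$, and refresh its copy every $r$ rounds. One period acts on $(X,P)$, where $P$ is the increment of $Y$, by

$$\begin{pmatrix}1-\mu r(r+3)/2&r\\-\mu r&1\end{pmatrix},\qquad\text{with determinant }1+\frac{\mu r(r-3)}2.$$

The determinant crosses one at $r=3$, which corresponds to sending one third of the coordinates per round.

## V. Conclusions

For each of the three operators proposed for SCG, we located the point at which the optimally tuned worst-case time changes from linear to quadratic. On the favorable side, the compression need not become finer as the network grows. On the other side, no constant stepsize and momentum restore acceleration, but the extra term in (3) does.

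The boundary cases $k=d/3$ for top-$k$ and $J^2=d$ for QSGD remain open. Our top-$k$ lower bound also uses a specially built network and aligned initial values. Whether paths with random initial values tolerate sparser messages is a natural next question.

## References

[1] M. T. Toghani and C. A. Uribe, "Scalable average consensus with compressed communications," arXiv:2109.06996, 2021.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, 2004.

[3] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, 2017.

[4] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[5] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

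[6] J. Zhang, K. You, and L. Xie, "Innovation compression for communication-efficient distributed optimization with linear convergence," arXiv:2105.06697, 2021.

[7] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[8] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, "Accelerated distributed optimization with compression and error feedback," arXiv:2503.08427, 2025.

[9] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Mathematical Programming*, 2022.

[10] J. C. Willems, "Dissipative dynamical systems, part I: General theory," *Arch. Rational Mech. Anal.*, 1972.

[11] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

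[12] Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoretical Computer Science*, 2010.

[13] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Networking*, 2018.
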